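\documentclass[12pt]{amsart}

\theoremstyle{definition}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Cor}[equation]{Corollary}
\newtheorem{Pro}[equation]{Proposition}

\numberwithin{equation}{section}

\newcommand{\RR}{{\mathbf R}}
\newcommand{\e}{{\text{e}}}
\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\cB}{{\mathcal{B}}}
\newcommand{\eqr}[1]{(\ref{#1})}

\title{Consensus by rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Colding and Minicozzi modeled the deliberations of a committee by a discrete heat
equation on a complete graph, with values in a Banach space. They proved that
consensus is approached exponentially fast when there are at least three members
and the weights that members give one another stay between a positive constant
and one.

We give a short proof of this theorem. Rounding all of the weights to zero or one
at a common threshold reduces it to the triangle inequality for unweighted
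averages.
\end{abstract}

\maketitle

\section{Introduction}

In the model of Colding and Minicozzi, \cite{CM}, every member of a committee
ranks a list of candidates and then repeatedly revises that ranking in the
direction of the others. How far one member moves toward another is governed by a
weight in $[0,1]$. The main convergence theorem of \cite{CM} says that, with at
least three members and a positive lower bound for the weights, the largest
disagreement decays exponentially.

We will reprove this in its full generality; see Theorem \ref{t:step}, Theorem
\ref{t:main} and Corollary \ref{c:main}, which contain Theorem 3.4, Theorem 3.19
and Corollary 3.23 of \cite{CM}. The rankings may lie in any Banach space, and the
weights may be nonsymmetric and time dependent. The results of \cite{CM} on
clusters and on the variance are not treated here.

The idea is to make each decision all or nothing. Choose a threshold between zero
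and one, round the weights above it to one, and round the rest to zero. The true
update is the mean of the rounded updates over all thresholds. A rounded update is
an unweighted average, so it cannot increase the disagreement. If the threshold is
below every weight, then each member just takes the average of all the others, and
two such averages differ in a single term. These two observations are the proof.

The argument in \cite{CM} shrinks a convex hull one vertex at a time, using two
lemmas and a corollary. The shortest other route that we know is through the
coefficient of ergodicity of Markov and Dobrushin, \cite{Db}, which was applied to
opinion dynamics in \cite{K} and \cite{MT}. That route gives the same rate as ours,
so it is the proof of Theorem \ref{t:step}, and not its constant, that is offered
as new. Subsection \ref{ss:compare} says which steps are saved.

The devices that we use are classical. Averaging over thresholds is the layer cake
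formula, \cite{LL}, and using one threshold for all edges is the standard monotone
coupling from percolation, \cite{G}. Separating off the low thresholds is a variant
of Doeblin's splitting of a stochastic matrix (cf. \cite{D}, \cite{CL}).

\section{The equation}

The committee is the complete graph $\Gamma$ on $d+1\geq 2$ vertices, and the
rankings are a map $u$ from $\Gamma$ to a Banach space $(\cB,\|\cdot\|)$. Set
\begin{align}
\|u\|_{\infty}=\max_v \|u(v)\|\, ,\quad
\|\nabla u\|_{\infty}=\max_{v,w}\|u(v)-u(w)\|\, ,\quad
\cA_u=\frac{1}{d+1}\sum_v u(v)\, .
\end{align}
Given a weight $\mu_{v,w}\in[0,1]$ for each ordered pair of distinct vertices, let
\begin{align}
L_{\mu}\,u(v)=\frac{1}{d}\sum_{w\ne v}\mu_{v,w}\,[u(w)-u(v)]\, .
\end{align}
One round of deliberation replaces $u$ by $A_u=u+L_{\mu}\,u$, that is, by
\begin{align}\label{e:A}
A_u(v)=\frac{1}{d}\sum_{w\ne v}
\left[\mu_{v,w}\,u(w)+(1-\mu_{v,w})\,u(v)\right]\, .
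\end{align}
The heat equation $\partial_t u=L_{\mu}\,u$ means that
$u(\cdot,t+1)=A_{u(\cdot,t)}$ for $t=0,1,2,\dots$. The weights $\mu=\mu^t$ may
depend in any way on $t$ and on the solution, and bounds on $\mu$ are understood
to hold for all pairs and all times.

For $a\in[0,1]$, the contraction factor will be
\begin{align}\label{e:theta}
\theta_a=\frac{a}{d}+(1-a)=1-a\,\frac{d-1}{d}\leq \e^{-a\,\frac{d-1}{d}}\, .
\end{align}
This is less than one exactly when $a>0$ and $d\geq 2$. The three statements from
\cite{CM} have the exponential in place of $\theta_a$.

\section{Convergence to consensus via rounding}

\subsection{Exponential decay}

We begin with a single round.

\begin{Thm}\label{t:step}
If $0\leq a\leq\mu\leq 1$, then
$\|\nabla A_u\|_{\infty}\leq\theta_a\,\|\nabla u\|_{\infty}$.
\end{Thm}

\begin{proof}
By \eqr{e:A}, we have\footnote{The integrand is a step function of $s$, so the
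integral is a finite sum.}
\begin{align}\label{e:layer}
A_u=\int_0^1F_s\,ds\, ,\quad\text{where}\quad
F_s(v)=\frac{1}{d}\sum_{w\ne v}
\begin{cases}
u(w) & \text{if } s<\mu_{v,w}\, ,\\
u(v) & \text{otherwise}\, .
\end{cases}
\end{align}
Each $F_s(v)$ is an average of $d$ values of $u$, so subtracting term by term gives
$\|\nabla F_s\|_{\infty}\leq\|\nabla u\|_{\infty}$. If $s<a$, then
$F_s(v)=\frac{1}{d}\sum_{w\ne v}u(w)$ is a constant minus $\frac{1}{d}\,u(v)$, so
$\|\nabla F_s\|_{\infty}=\frac{1}{d}\,\|\nabla u\|_{\infty}$. Hence
\[
\|\nabla A_u\|_{\infty}\leq\int_0^1\|\nabla F_s\|_{\infty}\,ds
\leq\left(\frac{a}{d}+(1-a)\right)\|\nabla u\|_{\infty}\, .\qedhere
\]
\end{proof}

The main theorem and its corollary are now deduced as in \cite{CM}.

\begin{Thm}\label{t:main}
If $\partial_t u=L_{\mu}\,u$ and $0<a\leq\mu\leq 1$, then
\begin{align}
\|\nabla u(\cdot,t)\|_{\infty}
&\leq\theta_a^{\,t}\,\|\nabla u(\cdot,0)\|_{\infty}\, ,\label{e:grad}\\
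\left\|u(\cdot,t)-\cA_{u(\cdot,t)}\right\|_{\infty}
&\leq\frac{2d}{d+1}\,\theta_a^{\,t}\,
\left\|u(\cdot,0)-\cA_{u(\cdot,0)}\right\|_{\infty}\, .\label{e:avg}
\end{align}
\end{Thm}

\begin{proof}
Applying Theorem \ref{t:step} $t$ times gives \eqr{e:grad}. Any $f:\Gamma\to\cB$
has $f(v)-\cA_f=\frac{1}{d+1}\sum_{w\ne v}[f(v)-f(w)]$, so the triangle inequality
yields
\begin{align}
\|f-\cA_f\|_{\infty}\leq\frac{d}{d+1}\,\|\nabla f\|_{\infty}
\quad\text{and}\quad
\|\nabla f\|_{\infty}\leq 2\,\|f-\cA_f\|_{\infty}\, .
\end{align}
Using the first at time $t$ and the second at time $0$ turns \eqr{e:grad} into
\eqr{e:avg}.
\end{proof}

\begin{Cor}\label{c:main}
Let $\rho:[0,\infty)\to[0,1]$ be nonincreasing and let $\partial_t u=L_{\mu}\,u$
with $\mu^t_{v,w}=\rho(\|u(v,t)-u(w,t)\|)$. If
$a=\rho(\|\nabla u(\cdot,0)\|_{\infty})$ is positive, then $u$ satisfies
\eqr{e:grad} and \eqr{e:avg}.
\end{Cor}

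\begin{proof}
Theorem \ref{t:step} with the lower bound $0$ shows that
$\|\nabla u(\cdot,t)\|_{\infty}$ does not increase. Thus $\mu^t\geq a$ for all $t$,
and Theorem \ref{t:main} applies.
\end{proof}

\subsection{Comparison with earlier proofs}\label{ss:compare}

The classical approach writes $A_u=Pu$ for a stochastic matrix $P$ and uses
Dobrushin's inequality
\begin{align}\label{e:dob}
\|\nabla Pu\|_{\infty}\leq
\Big(1-\min_{v_1,v_2}\sum_w\min\{P_{v_1,w},P_{v_2,w}\}\Big)\,
\|\nabla u\|_{\infty}\, ;
\end{align}
see (2.7) in \cite{MT} for a proof valid for every norm on $\RR^n$. Any two rows of
$P$ have $d-1$ columns in which both entries are at least $a/d$, and this leads to
the factor $\theta_a$.

The proof of \eqr{e:dob} has two steps. For each pair of rows, one first removes
their common part. One must then bound the difference of the two remaining sums,
which have the same total mass but unrelated coefficients. For vector-valued maps
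this takes a separate argument. In \cite{MT} it is done by duality, and the
corresponding step in \cite{CM} is Lemma 3.6 on the diameter of a convex hull. For
real-valued functions one can instead subtract the midpoint of the range, as in
Lemma 2.1 of \cite{PV}, and then pass to other norms by duality.

Rounding removes both steps. The decomposition \eqr{e:layer} is made once for the
whole committee, not for each pair. After it, every sum has $d$ terms with equal
coefficients, so any two can be subtracted as they stand. No convex hulls or dual
norms are needed, and the case $a=0$ is not a preliminary lemma but part of the same
computation. In exchange, the argument relies on the form \eqr{e:A} of the update,
and it does not prove \eqr{e:dob} for a general stochastic matrix.

Doeblin's splitting is $P=\epsilon\,E+(1-\epsilon)\,M$, where $E$ and $M$ are
stochastic and the rows of $E$ are identical; see Theorem 2.1 in \cite{CL}. It need
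not exist here with $\epsilon>0$, since for $\mu\equiv 1$ every column of $P$
contains a zero. In \eqr{e:layer}, the thresholds $s<a$ supply the simple random
walk on $\Gamma$ in place of $E$.

\section{Other models}

Nothing in this section is needed for the results above.

\subsection{Symmetric weights}

Since \eqr{e:layer} does not refer to a pair of vertices, it also controls the
distance to the average directly. For symmetric weights, such as those in Corollary
\ref{c:main}, this removes the factor $\frac{2d}{d+1}$ from \eqr{e:avg}.

\begin{Pro}
If $\partial_t u=L_{\mu}\,u$, $0<a\leq\mu\leq 1$ and $\mu^t_{v,w}=\mu^t_{w,v}$, then
$\cA=\cA_{u(\cdot,t)}$ is independent of $t$ and
\begin{align}
\|u(\cdot,t)-\cA\|_{\infty}\leq\theta_a^{\,t}\,\|u(\cdot,0)-\cA\|_{\infty}\, .
\end{align}
\end{Pro}

\begin{proof}
The terms $(v,w)$ and $(w,v)$ cancel in $\sum_vL_{\mu}\,u(v)$, so the average is
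constant. Since $u-\cA$ solves the equation with the same weights, we may assume
that $\cA=0$. At each time, we then have $F_s=-u/d$ for $s<a$, while
$\|F_s\|_{\infty}\leq\|u\|_{\infty}$ for all $s$. Thus \eqr{e:layer} gives
$\|A_u\|_{\infty}\leq\theta_a\,\|u\|_{\infty}$, and we iterate.
\end{proof}

\subsection{Weights that depend on the ranking}

The last section of \cite{CM} lets a member's weights depend also on that member's
own ranking, and states decay with the factor $1-\frac{a(d-1)}{2d}$ per round. This
is contained in the following.

\begin{Cor}
Let $\rho:[0,\infty)^2\to[0,1]$ be nonincreasing in each variable and let
$\partial_t u=L_{\mu}\,u$ with
$\mu^t_{v,w}=\rho(\|u(v,t)\|,\|u(v,t)-u(w,t)\|)$. If
$a=\rho(\|u(\cdot,0)\|_{\infty},\|\nabla u(\cdot,0)\|_{\infty})$ is positive, then
$u$ satisfies \eqr{e:grad} and \eqr{e:avg}.
\end{Cor}

\begin{proof}
By \eqr{e:A} and Theorem \ref{t:step} with the lower bound $0$, neither
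$\|u(\cdot,t)\|_{\infty}$ nor $\|\nabla u(\cdot,t)\|_{\infty}$ increases. Hence
$\mu^t\geq a$ for all $t$, and Theorem \ref{t:main} applies.
\end{proof}

\end{document}
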